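# An All-or-Nothing Ridge Threshold for Feature Suppression in Minibatch Fisher Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher Contrastive Learning (FCL) maximizes the logarithm of a ridge-regularized Fisher trace computed from $N$ pairs of augmented views. Under covariance normalization, its population maximizers span the same signal space for every ridge $\lambda>0$. We ask how small the ridge can be before the expected minibatch objective loses this property. The answer depends on the largest probability $\psi_N$ that a second view falls in a set of mass $1/N$, given that the first does. If $\psi_N\log(1/\lambda)$ is below a constant, all asymptotically optimal encoders recover the signal space outside a set of mass $o(1/N)$. If it is above another constant, they all suppress every square-integrable feature. For scalar outputs and regularly varying set stability, we find the critical constant and the limiting optimal loss exactly. For Gaussian views with correlation $\rho$, the transition occurs at $\log(1/\lambda)\asymp N^{(1-\rho)/(1+\rho)}(\log N)^{\rho/(1+\rho)}$. The main tool is a tail bound of sharp order for the sample Fisher trace, uniform over all encoders and ridges.

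## 1. Introduction

Self-supervised pretraining is useful when labels are scarce, provided that a simple classifier can read the relevant features from the learned representation. Wu et al. (2026) proposed FCL for this purpose and applied it to leukemia diagnosis. The method compares between-source and within-source scatter in each minibatch, and it adds a ridge to make the within-source scatter invertible.

A numerical safeguard of this kind is naturally taken to be small. The loss also favors a small effective ridge: multiplying an encoder by $t>1$ is equivalent to dividing $\lambda$ by $t^2$, which never lowers the score. We study what FCL learns in this regime.

### 1.1. Feature Suppression and Finite Batches

Several population self-supervised objectives select leading eigenfunctions of the augmentation operator (HaoChen et al., 2021; Balestriero and LeCun, 2022). Theorem 4.4 of Wu et al. (2026), the closest earlier work, proves this for covariance-normalized FCL. Their Proposition 4.2 compares the population and minibatch losses for encoders bounded by $R$. Its error bound contains a multiple of $R^4/(\lambda^2\sqrt N)$, so it vanishes only if $\lambda\gg N^{-1/4}$.

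Minibatch effects are also known for related losses. Wang et al. (2016) analyze the stochastic optimization of deep canonical correlation analysis. Dai, Li and Schuurmans (2026) derive biases of order $1/N$, involving fourth moments, for Barlow Twins and VICReg. Zhao et al. (2026) find a misalignment of order $1/N$ for a Gaussian regularizer. These analyses treat the batch as a perturbation of the population. The transition found here is driven by encoders whose fourth moments are of order $N$ or larger, for which that approximation fails.

### 1.2. A Threshold Determined by Small Sets

Consider the standardized indicator of a set $A$ of mass $1/N$. If one pair has both views in $A$ and no other view lies in $A$, the within-source scatter is zero and the Fisher score is $1/\lambda$. For the best set, this event has probability of order $\psi_N$. The indicator therefore earns an expected log-score reward of order $\psi_N\log(1/\lambda)$, although it is asymptotically uncorrelated with every fixed feature.

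We make three contributions. First, we show that no encoder exceeds the population optimum by a fixed margin with probability of larger order than $\psi_N$. Second, we prove that the reward above separates full recovery from total suppression in every fixed output dimension. Third, we locate the transition exactly in dimension one.

The proofs use a regularized scatter functional from robust statistics (Maronna, 1976; Ollila and Tyler, 2014). The quantity $\psi_N$ is the usual measure of small-set expansion (O'Donnell, 2014). For Gaussian views it is a tail dependence function (Ledford and Tawn, 1996).

Section 2 gives the setting, Section 3 states the results, Section 4 treats Gaussian views, and Section 5 concludes. The supplement contains the proofs of the results in Section 3.

## 2. Preliminaries

### 2.1. Fisher Contrastive Learning

Let $X,X'$ be conditionally independent and identically distributed views of a source $U$, with marginal law $P$. A batch consists of $N\ge3$ independent copies $(X_i,X_i')$. An encoder is a square-integrable map $z:\mathcal X\to\mathbb R^d$, with $d$ fixed. Put $z_i=z(X_i)$, $z_i'=z(X_i')$, $m_i=(z_i+z_i')/2$, and

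$$
\Sigma_W=\frac1{4N}\sum_i(z_i-z_i')(z_i-z_i')^\top,\qquad
\Sigma_B=\frac1N\sum_i(m_i-\bar m)(m_i-\bar m)^\top .
$$

The total scatter is $\Sigma_T=\Sigma_W+\Sigma_B$. The score and the expected objective are

$$
J_N(z)=\operatorname{tr}\{(\Sigma_W+\lambda I)^{-1}\Sigma_B\},\qquad
V_N(z)=\mathbb E\log\{\varepsilon+J_N(z)\}.
$$

The floor $\varepsilon>0$ is fixed, so $-V_N$ is the expected-batch risk of Wu et al. (2026).

Let $\mathfrak Z_d$ be the class of all encoders with mean zero and covariance $I_d$. Given ridges $\lambda=\lambda_N\to0$, a sequence $z_N\in\mathfrak Z_d$ is *asymptotically optimal* if $V_N(z_N)\ge\sup_{\mathfrak Z_d}V_N-o(1)$.

Write $Th=\mathbb E\{h(X)\mid U\}$ and $\mathcal K=T^*T$, and let $L^2_0(P)$ denote the centered square-integrable functions.

**Assumption 2.1 (Spectral separation).** The law $P$ is nonatomic. There are orthonormal $\phi_1,\dots,\phi_d\in L^2_0(P)$ with $\mathcal K\phi_j=\mu_j\phi_j$, where $1>\mu_1\ge\dots\ge\mu_d>\nu\ge0$. Every centered $h$ orthogonal to these functions satisfies $\langle h,\mathcal Kh\rangle\le\nu\|h\|_2^2$.

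Set $\Phi=(\phi_1,\dots,\phi_d)^\top$, $S_\star=\operatorname{span}\{\phi_j\}$, $\gamma=\mu_d-\nu$, and

$$
g(t)=\frac{1+t}{1-t},\qquad J^\star=\sum_{j=1}^dg(\mu_j),\qquad v^\star=\log(\varepsilon+J^\star).
$$

The number $J^\star$ is the limit of the optimal population score as $\lambda\to0$. Define the stability of small sets by

$$
Q(A)=\Pr(X\in A,\ X'\in A),\qquad
\psi(\delta)=\sup_{P(A)=\delta}\frac{Q(A)}{\delta},\qquad \psi_N=\psi(1/N).
$$

**Assumption 2.2 (Small-set expansion).** We have $\psi(\delta)\to0$ as $\delta\to0$. For some $C_0\ge1$, $\psi(\delta')\le C_0\psi(\delta)$ whenever $\delta'\le\delta$.

The first condition holds whenever $T$ is compact, because normalized indicators of shrinking sets converge weakly to zero. The second excludes large oscillations of $\psi$ between scales. Both assumptions are in force throughout.

### 2.2. Recovery and total suppression

A batch misses a set of mass $o(1/N)$ with probability tending to one. We therefore use the trimmed linear-readout error

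$$
\mathcal E_\delta(h;z)=\inf_{P(E)\le\delta}\ \inf_{b_0,b}\ \mathbb E\big[(h-b_0-b^\top z)^2\,1_{E^c}\big].
$$

For $\delta=0$, this is the error in Definition 3.1 of Wu et al. (2026).

**Definition 2.3.** A sequence $z_N$ *recovers the signal* if $\mathcal E_{\eta/N}(h;z_N)\to0$ for every $h\in S_\star$ and every $\eta>0$. It *suppresses all features* if, for some $\eta>0$, $\mathcal E_{\eta/N}(h;z_N)\to\|h\|_2^2$ for every $h\in L^2_0(P)$.

Trimming strengthens the suppression statement, which then holds for $\mathcal E_0$ as well. Supplement Section 2 shows that trimming is needed for recovery in general and can be omitted if $\|z_N\|_\infty=O(\sqrt N)$.

## 3. The Ridge Threshold

### 3.1. Finite-Batch Theory for Arbitrary Encoders

**Theorem 3.1 (Uniform tail of the Fisher trace).** For every $t>J^\star$ there is $C_t<\infty$ such that, for every encoder $z$, every $\lambda>0$ and every $N$,

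$$
\Pr\{J_N(z)>t\}\le C_t\,\psi_N .
$$

If $\lambda<1/t$, some $z\in\mathfrak Z_d$ satisfies $\Pr\{J_N(z)>t\}\ge\psi_N/18$.

The constant involves neither the ridge nor any moment or anti-concentration property of the encoder. Supplement Section 1 gives the proof.

### 3.2. Signal Recovery and Total Suppression

Let $\lambda_N\to0$ and define

$$
\theta_N=\psi_N\log(1/\lambda_N).
$$

**Theorem 3.2 (All or nothing).** There are constants $0<\theta_-\le\theta_+<\infty$, depending only on the source–view law, $d$ and $\varepsilon$, with the following properties.

(a) If $\limsup\theta_N<\theta_-$, then $\sup_{\mathfrak Z_d}V_N\to v^\star$, and every asymptotically optimal sequence recovers the signal.

(b) If $\liminf\theta_N>\theta_+$, then every asymptotically optimal sequence suppresses all features.

In case (b), all $d$ coordinates become useless for linear readout despite having identity covariance. At the same ridge, every population maximizer spans $S_\star$ exactly. Supplement Sections 2 and 3 prove the two parts.

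The failure requires the loss to be unbounded. A bounded transform of the score has the same population optimizers and removes the threshold.

**Corollary 3.3 (A bounded loss).** For any $\lambda_N\to0$, every sequence that minimizes $\mathbb E\{1+J_N(z)\}^{-1}$ over $\mathfrak Z_d$ to within $o(1)$ recovers the signal.

### 3.3. The Critical Constant for Scalar Outputs

**Theorem 3.4 (Exact transition).** Let $d=1$. Suppose that, for some $\beta>0$ and all $a>0$, $\psi(a\delta)/\psi(\delta)\to a^\beta$ as $\delta\to0$. Put $v_0=\log(\varepsilon+1)$. If $\theta_N\to\theta\in[0,\infty)$, then

$$
\sup_{\mathfrak Z_1}V_N\to\max_{a\ge0}F_\theta(a),\qquad
F_\theta(a)=v_0+e^{-2a}\big(v^\star-v_0+\theta a^{1+\beta}\big).
$$

Every asymptotically optimal sequence recovers the signal if $\theta<\theta_c$ and suppresses all features if $\theta>\theta_c$, where

$$
\theta_c=(v^\star-v_0)\min_{a>0}\frac{e^{2a}-1}{a^{1+\beta}}.
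$$

The parameter $a$ describes an encoder that places almost all of its variance on a set of mass $a/N$. At $\theta_c$, the maximizing $a$ jumps from zero to a positive value. Supplement Section 4 gives the proof.

## 4. Application to Gaussian Views

Let $U\sim N(0,I_p)$ and $X_j=\sqrt{\rho_j}\,U_j+\sqrt{1-\rho_j}\,\xi_j$, where the $\xi_j$ are independent standard normal variables and $1>\rho=\rho_1\ge\dots\ge\rho_p>0$. Products of Hermite polynomials diagonalize $\mathcal K$, with eigenvalues $\prod_j\rho_j^{k_j}$. Assumption 2.1 holds at every gap in the ordered list of nontrivial eigenvalues.

The Hermite expansion shows that $Q(A)$ does not decrease when every $\rho_j$ is replaced by $\rho$. For equal correlations, half-spaces maximize $Q$ among sets of given mass (Borell, 1985). A half-space in the first coordinate attains this bound in the original model. Hence $\psi(\delta)=\Pr(Z'>t\mid Z>t)$, where $Z,Z'$ are standard normal with correlation $\rho$ and $\Pr(Z>t)=\delta$. The bivariate normal tail formula (Ledford and Tawn, 1996; Fung and Seneta, 2011) gives

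$$
\psi(\delta)\sim\frac{(1+\rho)^{3/2}}{(1-\rho)^{1/2}}\,\delta^{\beta}\{4\pi\log(1/\delta)\}^{-\rho/(1+\rho)},\qquad \beta=\frac{1-\rho}{1+\rho}.
$$

This verifies Assumption 2.2 and the condition on $\psi$ in Theorem 3.4. For $d=1$, the critical ridge satisfies

$$
\log\frac1{\lambda_c}\sim\theta_c\,\frac{(1-\rho)^{1/2}}{(1+\rho)^{3/2}}\,N^{\beta}(4\pi\log N)^{\rho/(1+\rho)},
$$

and the transition has the same order for larger $d$. Every polynomially decaying ridge therefore gives recovery. The margin grows slowly under mild augmentation, since $\rho=0.9$ gives $\beta=1/19$.

## 5. Conclusions

The spectrum of the augmentation operator determines the population target of FCL. Whether the minibatch objective shares that target at a small ridge depends on the stability of sets of mass $1/N$. Below the resulting threshold, the whole signal space is recovered. Above it, no fixed feature remains linearly accessible.

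The results concern asymptotically optimal normalized encoders, fresh batches and fixed output dimension. They make no claim about the iterates of a particular training algorithm. For $d\ge2$, the threshold is located up to constant factors, and the exact constant remains open.

# Supplementary material

Constants $c,C>0$ depend only on the source–view law, $d$ and $\varepsilon$, unless a subscript indicates otherwise. We write $\Lambda=\log(1/\lambda)$.

## 1. Uniform Control of the Minibatch Score

### 1.1. Notation and elementary inequalities

Since $Q(A)=\|T1_A\|_2^2$, we have $\psi_N\ge1/N$, and $\sqrt Q$ is monotone and subadditive. Splitting $A$ into $\lceil NP(A)\rceil$ equal parts and using Assumption 2.2 gives the first inequality below. The second is Cauchy–Schwarz.

$$
Q(A)\le C_0\psi_NP(A)\{1+NP(A)\},\qquad
\Pr(X\in A,X'\in B)\le\sqrt{Q(A)Q(B)}. \tag{S1}
$$

Assumption 2.1 implies

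$$
\mathbb E\{h(X)-h(X')\}^2\ge2(1-\mu_1)\operatorname{Var}h. \tag{S2}
$$

For any matrix $R$ with $\|R\|_{\rm op}\le1$ and any vector $b$,

$$
J_N(Rz+b)\le J_N(z). \tag{S3}
$$

Indeed, with $\Omega=\Sigma_W+\lambda I$, we have $R\Sigma_WR^\top+\lambda I\succeq R\Omega R^\top$. This implies $R^\top(R\Sigma_WR^\top+\lambda I)^{-1}R\preceq\Omega^{-1}$.

Put $y=(1,z^\top)^\top$, $Y_i=y_iy_i^\top+y_i'y_i'^\top$, $Y_I=\sum_{i\in I}Y_i$, and $Y=Y_{[N]}$. With the convention $0/0=0$, the leverage of view $X_i$ is

$$
H_i=\sup_v\frac{(v^\top y_i)^2}{v^\top Yv}\le1,
$$

and $H_i'$ is defined likewise. Let $H_{\max}$ be the largest leverage, and set $\Delta=\max_i\min(H_i,H_i')$.

For a function $h$, let $\boldsymbol h\in\mathbb R^{2N}$ list its values on the batch. Let $\mathcal Y$ be the span of these vectors for the coordinates of $y$, and let $\mathcal U=\mathcal Y\cap\boldsymbol 1^\perp$. The matrix $\mathsf S$ exchanges the two entries of every pair.

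### 1.2. Transfer of the spectral inequality

**Lemma S1 (Regularized scatter).** Let $y$ be a square-integrable random vector and let $\kappa,\tau>0$. There is a deterministic $M\succ0$ such that $w=M^{1/2}y$ satisfies

$$
\mathbb E\frac{ww^\top}{1+\|w\|^2}+\tau M=\kappa I .
$$

*Proof.* The function $\mathbb E\log(1+y^\top My)+\tau\operatorname{tr}M-\kappa\log\det M$ tends to infinity as $M$ leaves compact subsets of the positive definite cone. At a minimizer, $\mathbb E\{yy^\top/(1+y^\top My)\}+\tau I=\kappa M^{-1}$. Multiply on both sides by $M^{1/2}$. ∎

**Lemma S2 (Empirical spectral inequality).** There are numbers $\omega_N\to0$ and random orthonormal vectors $e_1,\dots,e_d\in\mathbb R^{2N}$, none depending on the encoder, with the following properties for large $N$. We have $\|e_j\|_\infty\le\omega_N$, and $\|e_j-\boldsymbol\phi_j/\sqrt{2N}\|\to0$ in probability. For every encoder, outside an event of probability at most $\omega_N\psi_N$,

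$$
\langle u,\mathsf Su\rangle\le(\nu+2\sqrt\Delta+\omega_N)\|u\|^2+\sum_{j=1}^d(\mu_j-\nu)\langle u,e_j\rangle^2
\quad\text{for all }u\in\mathcal U. \tag{S4}
$$

*Proof.* Set $\delta=\psi_N^{1/24}\ge N^{-1/24}$, $k=\delta^{-3}$ and $\kappa=k/N$. Put $\phi_0=1$, $\mu_0=1$, $\bar\phi_j=\phi_j1\{|\phi_j|\le1/\delta\}$, and $\tilde e_j=\bar{\boldsymbol\phi}_j/\sqrt{2N}$. Since $\bar\phi_j\to\phi_j$ in $L^2$, Assumption 2.1 gives, uniformly in $h\in L^2(P)$,

$$
\mathbb E\{h(X)h(X')\}\le\{\nu+o(1)\}\|h\|_2^2+\sum_{j=0}^d(\mu_j-\nu)\langle h,\bar\phi_j\rangle^2. \tag{S5}
$$

By Hoeffding's inequality, the Gram matrix of $\tilde e_1,\dots,\tilde e_d$ is $I+o(1)$ outside an event of probability $o(1/N)$. Let $e_1,\dots,e_d$ be their symmetric orthonormalization. On the exceptional event, use fixed orthonormal vectors with entries $O(N^{-1/2})$. These vectors have the first two stated properties.

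Fix $\tau>0$, apply Lemma S1 to $y$, and put $\bar w=w1\{\|w\|\le1\}$. All estimates below are uniform in $\tau$ and the encoder. Taking traces in Lemma S1 gives $\mathbb E\min(\|w\|^2,1)\le C\kappa$. Thus the entries of

$$
\frac{ww^\top}{1+\|w\|^2},\quad \bar w\bar w^\top,\quad \bar w\bar w'^\top,\quad \delta\bar\phi_j\bar w,\quad 1\{\|w\|>1\}
$$

are bounded by one and have second moments at most $C\kappa$. Apply Bernstein's inequality over the independent pairs. All the corresponding batch sums are within $\delta k$ of their means in norm, except with probability $Ce^{-c\delta^2k}=o(\psi_N)$.

Also, $NP(\|w\|>\delta)\le C\delta^{-5}$. Call pair $i$ *exceptional* if $\|w_i\|>\delta$ and $\|w_i'\|>\delta$. By (S1), two or more exceptional pairs occur with probability at most $C(\psi_N\delta^{-10})^2=o(\psi_N)$. Exclude all these events.

Let $u$ and $\bar u$ be the batch vectors of $v^\top w$ and $v^\top\bar w$. Concentration of the first sum gives

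$$
n^2:=\|u\|^2+2N\tau\,v^\top Mv\ge k\|v\|^2 .
$$

The means of $\|\bar u\|^2$ and $\langle\bar u,\mathsf S\bar u\rangle$ are $O(n^2)$, and the deviations from them are $O(\delta n^2)$. The mean of $\langle\bar u,\tilde e_j\rangle$ is $O(n)$, and the deviation is $O(n\sqrt{k/N})$. Since $u-\bar u$ has at most $Ck$ nonzero entries,

$$
|\langle u-\bar u,\tilde e_j\rangle|\le C\|u\|\delta^{-1}\sqrt{k/N}=o(n).
$$

Applying (S5) to $h=v^\top\bar w$ and multiplying by $2N$ therefore yields

$$
\langle\bar u,\mathsf S\bar u\rangle\le\nu\|u\|^2+\sum_{j=0}^d(\mu_j-\nu)\langle u,\tilde e_j\rangle^2+o(1)n^2 .
$$

The difference $\langle u,\mathsf Su\rangle-\langle\bar u,\mathsf S\bar u\rangle$ is the sum of $2u_iu_i'$ over the at most $Ck$ pairs containing a view with $\|w\|>1$. In each such pair that is not exceptional, the other entry is at most $\delta\|v\|$ in absolute value. By Cauchy–Schwarz, these pairs contribute at most $C\|u\|\sqrt k\,\delta\|v\|\le C\delta n^2$. The exceptional pair, if present, contributes at most $2\sqrt{H_iH_i'}\,\|u\|^2\le2\sqrt\Delta\,\|u\|^2$.

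Writing $b=M^{1/2}v$, we conclude that, simultaneously for all $b$, the batch vector $u$ of $b^\top y$ satisfies

$$
\langle u,\mathsf Su\rangle\le(\nu+2\sqrt\Delta)\|u\|^2+\sum_{j=0}^d(\mu_j-\nu)\langle u,\tilde e_j\rangle^2+o(1)\{\|u\|^2+2N\tau\|b\|^2\}.
$$

The events on which this inequality holds decrease as $\tau\downarrow0$, so the same probability bound holds with $\tau=0$. For $u\in\mathcal U$, the term $j=0$ vanishes. Replacing $\tilde e_j$ by $e_j$ costs $o(1)\|u\|^2$. ∎

Define the in-batch recovery error

$$
\widehat L=\sum_{j=1}^d\operatorname{dist}(e_j,\mathcal U)^2\in[0,d].
$$

**Lemma S3.** If (S4) holds and $\xi:=2\sqrt\Delta+\omega_N<1-\mu_1$, then, for every $\lambda>0$,

$$
J_N(z)\le\sum_{j=1}^dg(\mu_j+\xi)-\gamma\widehat L/2 .
$$

*Proof.* If $u$ is the centered batch vector of $b^\top z$, then

$$
4Nb^\top\Sigma_Wb=\|u\|^2-\langle u,\mathsf Su\rangle,\qquad
4Nb^\top\Sigma_Bb=\|u\|^2+\langle u,\mathsf Su\rangle .
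$$

Let $t_1\ge\dots\ge t_d$ be the eigenvalues of the compression of $\mathsf S$ to $\mathcal U$, padded with $-1$ if $\dim\mathcal U<d$. The min–max principle and (S4) give $t_j\le\mu_j+\xi<1$. Removing the ridge on the range of $\Sigma_T$ then gives $J_N\le\sum_jg(t_j)$. Taking the trace of (S4) over $\mathcal U$ gives $\sum_jt_j\le\sum_j(\mu_j+\xi)-\gamma\widehat L$. Finally, $g'\ge1/2$ on $[-1,1)$. ∎

### 1.3. Pairs with two large leverages

**Lemma S4.** For $0<\delta\le1$ and every encoder,

$$
\Pr(\Delta>\delta)\le C_\delta\,\psi_N\Pr(H_{\max}>\delta/8). \tag{S6}
$$

If $P(E)\le\eta/N$ with $\eta\le1$, then

$$
\Pr(\Delta>\delta,\ \text{some view lies in }E)\le C_\delta\,\psi_N\sqrt\eta. \tag{S7}
$$

*Proof.* For $i\in I$, put $\ell_i(I)=\sup_vv^\top Y_iv/v^\top Y_Iv$. Then $\sum_{i\in I}\ell_i(I)\le\operatorname{tr}(Y_I^+Y_I)\le d+1$. Call $i$ *heavy in $I$* if $\ell_i(I)>\delta/4$. Each $I$ has at most $m=4(d+1)/\delta$ heavy indices, and $[N]$ has none unless $H_{\max}>\delta/8$. Write $\pi=\Pr(H_{\max}>\delta/8)$.

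The random set

$$
A=\{x:(v^\top y(x))^2>\delta\,v^\top Y_{\{3,\dots,N\}}v\ \text{ for some }v\}
$$

is independent of the first two pairs. If $\min(H_1,H_1')>\delta$, then $X_1,X_1'\in A$. Hence $\Pr(\Delta>\delta)\le N\,\mathbb EQ(A)$.

If $X_1\in A$, some $v$ satisfies $v^\top(Y_1+Y_2)v>(\delta/2)v^\top Yv$, so 1 or 2 is heavy in $[N]$. By exchangeability,

$$
\mathbb EP(A)\le2m\pi/N .
$$

If $X_1,X_2\in A$, then for one ordering $(i,j)$ of $\{1,2\}$, the index $i$ is heavy in $[N]$ and $j$ is heavy in $[N]\setminus\{i\}$. At most $m^21\{H_{\max}>\delta/8\}$ ordered pairs of indices have this property. Thus

$$
\mathbb EP(A)^2\le\frac{2m^2\pi}{N(N-1)} .
$$

Now (S1) gives $N\,\mathbb EQ(A)\le C_\delta\psi_N\pi$, which proves (S6).

For (S7), the view in $E$ belongs either to the pair with two large leverages or to another pair. Exchangeability, independence and (S1) bound the probability by

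$$
2N\,\mathbb E\sqrt{Q(A)Q(E)}+2N(N-1)P(E)\,\mathbb EQ(A)\le C_\delta\psi_N\sqrt\eta. \qquad ∎
$$

*Proof of Theorem 3.1.* Choose $\delta>0$ such that $\mu_1+3\sqrt\delta<1$ and $\sum_jg(\mu_j+3\sqrt\delta)<t$. For large $N$, Lemmas S2 and S3 show that

$$
\Pr(J_N>t,\ \Delta\le\delta)\le\omega_N\psi_N. \tag{S8}
$$

Together with (S6), this proves the upper bound, after enlarging $C_t$ to cover small $N$.

Say that a batch *isolates* $A$ if one pair has both views in $A$ and no other view lies in $A$. If $0<P(A)\le1/N$, the standardized indicator $\zeta_A$ then has

$$
J_N(\zeta_A)=\frac{N^{-1}(1-N^{-1})}{\lambda P(A)\{1-P(A)\}}\ge\frac1\lambda. \tag{S9}
$$

Choose $A$ with $P(A)=1/N$ and $NQ(A)\ge\psi_N/2$. It is isolated with probability at least $NQ(A)(1-2/N)^{N-1}\ge\psi_N/18$. Complete $\zeta_A$ to a member of $\mathfrak Z_d$ and apply (S3). ∎

## 2. Signal Recovery below the Threshold

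### 2.1. Decomposition of the objective

Let $\delta_0$ be the constant in (S8) for $t=J^\star+1$. Put $\widetilde J=\min(J_N,J^\star+1)$, and split $V_N=V_N^\circ+G_N$, where

$$
V_N^\circ=\mathbb E\log(\varepsilon+\widetilde J),\qquad
G_N=\mathbb E\,\Gamma(J_N),\qquad
\Gamma(t)=\log^+\frac{\varepsilon+t}{\varepsilon+J^\star+1}.
$$

By (S6), $\Delta\to0$ in probability, uniformly over encoders. Since $\widetilde J$ and $\widehat L$ are bounded, Lemma S3 and concavity of the logarithm give, uniformly,

$$
\mathbb E\widetilde J\le J^\star-\frac\gamma2\mathbb E\widehat L+o(1),\qquad
\log\varepsilon\le V_N^\circ\le v^\star-c\,\mathbb E\widehat L+o(1). \tag{S10}
$$

For $\lambda\le1$, we have $\Gamma(t)\le\log(1+t)\le2\Lambda+\lambda^2t$. On $\mathfrak Z_d$, we also have $\mathbb EJ_N\le d/\lambda$. Thus, for every event $\mathcal A$,

$$
\mathbb E\{\Gamma(J_N)1_{\mathcal A}\}\le2\Lambda\Pr(\mathcal A)+d\lambda. \tag{S11}
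$$

Since $\dim\mathcal U\le d$, the squared distances from the vectors of an orthonormal basis of $\mathcal U$ to $\operatorname{span}\{e_j\}$ sum to at most $\widehat L$. Combining this with $\|e_j\|_\infty\le\omega_N$ gives

$$
\operatorname{dist}(u,\operatorname{span}\{e_j\})^2\le\widehat L\|u\|^2\quad(u\in\mathcal U),\qquad
H_{\max}\le2\widehat L+2d\omega_N^2+\frac1{2N}. \tag{S12}
$$

### 2.2. From batch recovery to population recovery

**Lemma S5.** If $\widehat L(z_N)\to0$ in probability, there are deterministic matrices $W_N$ such that

$$
\mathbb E\min\{\|\Phi-W_Ny\|^2,N\}\to0,\qquad y=(1,z_N^\top)^\top .
$$

In particular, $z_N$ recovers the signal.

*Proof.* Let $I$ index the first $\lfloor N/2\rfloor$ pairs, and let $\|u\|_I$ be the norm of the restriction of $u$ to these pairs. By the law of large numbers, $\|u\|_I^2=\{1/2+o_P(1)\}\|u\|^2$ uniformly on $\operatorname{span}\{\boldsymbol1,\boldsymbol\phi_1,\dots,\boldsymbol\phi_d\}$. By (S12), every $u\in\mathcal Y$ is within $o_P(1)\|u\|$ of this span. With probability tending to one, therefore, $\|u\|\le2\|u\|_I$ for all $u\in\mathcal Y$.

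Let $p_j$ be the projection of $\boldsymbol\phi_j$ onto $\mathcal Y$, so that $\|p_j-\boldsymbol\phi_j\|=o_P(\sqrt N)$. Regress $\phi_j$ on $y$ by minimum-norm least squares using only the pairs in $I$. Let $q_j\in\mathcal Y$ be the evaluation of this fit on the whole batch. On the preceding event,

$$
\|q_j-p_j\|\le2\|q_j-p_j\|_I\le4\|p_j-\boldsymbol\phi_j\|=o_P(\sqrt N).
$$

The fitted matrix $\widehat W$ thus satisfies

$$
\mathbb E\exp\Big\{-N^{-1}\sum_{i\notin I}\|\Phi(X_i)-\widehat Wy_i\|^2\Big\}\to1 .
$$

It is independent of the pairs outside $I$, so some deterministic $W_N$ does at least as well. With $r_N=\|\Phi-W_Ny\|^2$, we obtain $(\mathbb Ee^{-r_N/N})^{\lceil N/2\rceil}\to1$. Since $1-e^{-x}\ge\min(x,1)/2$, it follows that $\mathbb E\min(r_N,N)\to0$. The set $E_N=\{r_N>N\}$ has mass $o(1/N)$, and trimming it proves recovery. ∎

*Proof of Theorem 3.2(a).* Combine (S8), (S6), (S12) and Markov's inequality to obtain

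$$
\Pr(J_N>J^\star+1)\le C\psi_N\{\mathbb E\widehat L+o(1)\}.
$$

For bounded $\theta_N$, (S10) and (S11) then give, uniformly on $\mathfrak Z_d$,

$$
V_N(z)\le v^\star-(c-C\theta_N)\,\mathbb E\widehat L+o(1).
$$

On the other hand, $J_N(\Phi)\to J^\star$ in probability by the law of large numbers, so $\liminf V_N(\Phi)\ge v^\star$. Take $\theta_-=c/C$. The optimal value tends to $v^\star$, and asymptotic optimality forces $\mathbb E\widehat L\to0$. Apply Lemma S5. ∎

*Proof of Corollary 3.3.* Theorem 3.1, convexity and (S10) give

$$
\mathbb E(1+J_N)^{-1}=\mathbb E(1+\widetilde J)^{-1}+o(1)\ge(1+J^\star)^{-1}+c\,\mathbb E\widehat L-o(1).
$$

The loss of $\Phi$ tends to $(1+J^\star)^{-1}$, so Lemma S5 applies. ∎

**The role of trimming.** Suppose $z_N\in\mathfrak Z_d$ and $\|z_N\|_\infty=O(\sqrt N)$ in Lemma S5. Then $\mathbb E(yy^\top1_{E_N})\to0$, so $W_N$ is bounded and the untrimmed error also vanishes.

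Without such a bound, take disjoint sets $B_j$ of mass $N^{-2}$ and whiten the encoder $\lambda^{1/4}\Phi+N(1_{B_1},\dots,1_{B_d})^\top$. Its score tends to $J^\star$ in probability, so it is asymptotically optimal in case (a). The encoder itself tends to zero in probability, so its untrimmed error does not vanish.

## 3. Total Suppression above the Threshold

We show that a useful coordinate can be removed with little loss in $G_N$, and that a rare indicator put in its place gains more. The function $\Gamma$ remains the one defined for dimension $d$. The class $\mathfrak Z_0$ consists of the empty encoder, whose score is zero.

**Lemma S6 (Removing a useful coordinate).** Let $0<\eta\le1$ and $z_N\in\mathfrak Z_d$. Suppose $\mathcal E_{\eta/N}(h;z_N)\not\to\|h\|_2^2$ for some $h\in L^2_0(P)$. Along a subsequence, there are $\alpha_N\in\mathfrak Z_{d-1}$ with

$$
G_N(z_N)\le G_N(\alpha_N)+C\sqrt\eta\,\theta_N+o(1+\theta_N).
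$$

*Proof.* Along a subsequence, choose sets $E=E_N$ of mass at most $\eta/N$ whose trimmed readout errors stay below $\|h\|_2^2$ by a fixed amount. The encoder $\{z_N-\mathbb E(z_N\mid E^c)\}1_{E^c}$ is centered and has covariance at most $I$. It therefore equals $R\tilde z$ for some $\tilde z\in\mathfrak Z_d$ and $\|R\|_{\rm op}\le1$. By (S3), $J_N(z_N)\le J_N(\tilde z)$ on batches that miss $E$.

Each trimmed predictor is a linear combination of $1_{E^c}$ and the coordinates of $R\tilde z$. Its error is thus at least $\|h\|_2^2-\|\mathbb E(h\tilde z)\|^2-o(1)$. Hence $\mathbb E(h\tilde z)$ stays away from zero, and no subsequence of $\tilde z$ tends to zero in probability.

The same holds for $D=\{\tilde z(X)-\tilde z(X')\}/2$. Otherwise, (S2) applied to the arctangent of each coordinate would make $\tilde z$ asymptotically constant in probability along a subsequence. Centering and bounded second moments would force that constant to be zero. There is therefore a fixed $\kappa>0$ such that, eventually,

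$$
\mathbb E\frac{\|D\|^2}{1+\|D\|^2}>d\kappa .
$$

Apply Lemma S1 to $D$, with this $\kappa$ and $\tau=\lambda$. Taking traces shows that $M\succeq I$ is impossible, so $M^{-1}\succeq ee^\top$ for some deterministic unit vector $e$. By Hoeffding's inequality, outside an event of probability $Ce^{-c\kappa^2N}=o(\psi_N)$,

$$
\Omega:=\Sigma_W(\tilde z)+\lambda I\succeq\frac\kappa2M^{-1}\succeq\frac\kappa2ee^\top. \tag{S13}
$$

Rotate $e$ to the last coordinate, and let $\alpha_N$ consist of the other coordinates of $\tilde z$. For $v=(v_1,t)$, (S13) gives $t^2\le(2/\kappa)v^\top\Omega v$. The leading block $\Omega_{11}$ also satisfies $v_1^\top\Omega_{11}v_1\le2v^\top\Omega v+2t^2\Omega_{dd}$. Therefore $\operatorname{diag}(\Omega_{11},1)\preceq C_\kappa(1+\Omega_{dd})\Omega$, and

$$
J_N(\tilde z)\le C_\kappa(1+\Omega_{dd})\{J_N(\alpha_N)+\Sigma_B(\tilde z)_{dd}\}.
$$

It follows that

$$
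\Gamma\{J_N(\tilde z)\}\le\Gamma\{J_N(\alpha_N)\}+Z,\qquad Z=C_\kappa+2\log\{1+\Sigma_T(\tilde z)_{dd}\}.
$$

The variable $Z$ is bounded in $L^2$ because $\mathbb E\Sigma_T(\tilde z)_{dd}\le1$.

Only the event $\mathcal B=\{J_N(z_N)>J^\star+1\}$ contributes to $G_N(z_N)$. Its probability tends to zero, so $\mathbb E(Z1_{\mathcal B})\to0$. By (S7) and (S8), the part of $\mathcal B$ on which the batch meets $E$ or (S13) fails has probability at most $\{C\sqrt\eta+o(1)\}\psi_N$. Apply (S11) to that part. ∎

**Lemma S7 (Adding a rare indicator).** There is $c_1>0$ such that, for all large $N$ and every $\alpha\in\mathfrak Z_{d-1}$, some $z^+\in\mathfrak Z_d$ satisfies

$$
G_N(z^+)\ge G_N(\alpha)+c_1\theta_N .
$$

*Proof.* We must find a set that is isolated on batches where $\alpha$ does not already have a large score. Use $y=(1,\alpha^\top)^\top$ and $Y'=Y_{\{2,\dots,N\}}$, and define

$$
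r(x)=\Pr\{(v^\top y(x))^2>v^\top Y'v\text{ for some }v\}.
$$

In the notation of Lemma S4, $\int r\,dP\le\Pr\{\ell_1([N])>1/2\}\le2(d+1)/N$. Thus $A'=\{r>1/4\}$ has mass at most $8(d+1)/N$.

Let $m=\lceil64C_0(d+1)\rceil$. Choose $A$ of mass $m/N$ with $Q(A)\ge m\psi(m/N)/(2N)$. Assumption 2.2 gives $Q(A')\le Q(A)/4$, and subadditivity of $\sqrt Q$ gives $Q(A\setminus A')\ge Q(A)/4$. Split $A\setminus A'$ into $16m$ parts of equal mass. Since $\psi(m/N)\ge\psi_N/C_0$, one part $B$ satisfies

$$
P(B)\le\frac1{16N},\qquad NQ(B)\ge c\psi_N .
$$

Condition on the values of the first pair, with both in $B$. With probability at least $1-\tfrac12-\tfrac18-o(1)\ge\tfrac14$, the following three events all occur.

1. We have $Y_1\preceq2Y'$. This uses $r\le1/4$ on $B$.
2. No other view lies in $B$.
3. The score of $\alpha$ on the other $N-1$ pairs is at most $J^\star+1$. This uses Theorem 3.1, with a zero coordinate appended to $\alpha$.

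Let primes denote the scatters of $\alpha$ on the other pairs. The first event gives $Y\preceq3Y'$. Minimizing both quadratic forms over the intercept and then using the third event gives

$$
N\Sigma_T\preceq3(N-1)\Sigma_T'\preceq3(N-1)(J^\star+2)(\Sigma_W'+\lambda I)\preceq3N(J^\star+2)(\Sigma_W+\lambda I).
$$

Hence $J_N(\alpha)\le3d(J^\star+2)$. The corresponding events for the $N$ possible pairs are disjoint. With probability at least $NQ(B)/4$, the batch therefore isolates $B$ and has $J_N(\alpha)\le C$.

Choose $z^+\in\mathfrak Z_d$ whose span contains $\zeta_B$ and the coordinates of $\alpha$. By (S3) and (S9), $J_N(z^+)\ge J_N(\alpha)$ on every batch, and $J_N(z^+)\ge1/\lambda$ when $B$ is isolated. Thus

$$
G_N(z^+)-G_N(\alpha)\ge\tfrac14NQ(B)(\Lambda-C)\ge c_1\theta_N. \qquad ∎
$$

*Proof of Theorem 3.2(b).* Fix $\eta$ so that the coefficient $C\sqrt\eta$ in Lemma S6 is at most $c_1/2$. Suppose that total suppression fails for this $\eta$. Lemmas S6 and S7, together with (S10), give competitors along a subsequence with

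$$
V_N(z_N^+)-V_N(z_N)\ge\frac{c_1}2\theta_N-(v^\star-\log\varepsilon)-o(1+\theta_N).
$$

This contradicts asymptotic optimality when $\liminf\theta_N>\theta_+:=2(v^\star-\log\varepsilon)/c_1$. ∎

## 4. The Exact Scalar Transition

This section proves Theorem 3.4.

### 4.1. Lower bound

The encoder $\phi_1$ gives $\liminf\sup V_N\ge v^\star=F_\theta(0)$. For $a>0$, choose $A$ with $P(A)=a/N$ and $NQ(A)\sim a^{1+\beta}\psi_N$. Standardize

$$
f=\sqrt{\lambda\Lambda}\;\phi_11_{A^c}+\sqrt{N/a}\;1_A,
$$

whose variance tends to one. A pair meets $A$ with probability $2P(A)-Q(A)=\{2a+o(1)\}/N$. Consider three disjoint events.

1. The batch misses $A$, with probability tending to $e^{-2a}$. Then $J_N=J^\star+o_P(1)$.
2. The batch has $k\ge1$ views in $A$, all in different pairs, with probability tending to $1-e^{-2a}$. Both scatters equal $k/(4a)+o_P(1)$, so $J_N=1+o_P(1)$.
3. The batch isolates $A$, with probability asymptotic to $a^{1+\beta}e^{-2a}\psi_N$. Conditionally, $\Sigma_B=1/a+o_P(1)$ and $\Sigma_W=O_P(\lambda\Lambda)$, so $\log J_N\ge\{1-o_P(1)\}\Lambda$.

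Since the integrand of $V_N$ is at least $\log\varepsilon$, adding the three contributions gives $\liminf\sup V_N\ge F_\theta(a)$.

### 4.2. Upper bound

Let $z_N\in\mathfrak Z_1$ be arbitrary, and let $f$ be $z_N$ minus a median. For $x\in(0,1)$, put

$$
s=s_N(x)=(N\lambda^x)^{1/2},\qquad b_N(x)=N\,\mathbb E\min(f^2/s^2,1).
$$

Each $b_N$ is nondecreasing. By Helly's selection theorem, any subsequence has a further subsequence on which $b_N$ converges pointwise to some $b:(0,1)\to[0,\infty]$ and $V_N^\circ(z_N)$ converges to some $V^\circ\le v^\star$. Work along it.

Let $x$ be a continuity point of $b$ with $b(x)=a<\infty$. For $s\le t_N\le\Lambda s$ and $x'<x$,

$$
b_N(x')-\Lambda^2\lambda^{x-x'}b_N(x)\le NP(|f|>t_N)\le b_N(x).
$$

Letting $N\to\infty$ and then $x'\uparrow x$ gives

$$
NP(|f|>t_N)\to a. \tag{S14}
$$

**The bounded part.** By (S14) and (S1), with probability tending to one, no view has $s<|f|\le\Lambda s$ and no pair has $|f|>s$ in both views. The views with $|f|\le s$ have sum of squares $O_P(s^2)$.

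With probability tending to $1-e^{-2a}$, some view has $|f|>\Lambda s$. On that event, the large views dominate both $\sum_i(f_i+f_i')^2$ and $\sum_i(f_i-f_i')^2$, so the ratio of these sums is $1+o_P(1)$. This ratio bounds $J_N$ from above. On the complementary event, Theorem 3.1 gives $J_N\le J^\star+o_P(1)$. Consequently,

$$
V^\circ\le v_0+e^{-2a}(v^\star-v_0). \tag{S15}
$$

**The excess part.** Let $\mathcal B=\{J_N>J^\star+1\}$, and for every $x\in(0,1)$ define

$$
\mathcal B_x=\mathcal B\cap\{4N\Sigma_W<s^2,\ N\Sigma_T>\Lambda s^2\}.
$$

On $\mathcal B$, we have $\Gamma(J_N)\le\log\Sigma_T-\log(\Sigma_W+\lambda)$. Computing the length of the interval of $x$ on which $\mathcal B_x$ occurs gives

$$
\Gamma(J_N)\le\Lambda\int_0^11_{\mathcal B_x}\,dx+\{\log(4\Lambda)+\log^+\Sigma_T\}1_{\mathcal B}. \tag{S16}
$$

The last term has expectation $o(1)$, because $\Pr(\mathcal B)\le C\psi_N$, $\psi_N\Lambda$ is bounded, and $\mathbb E\Sigma_T\le1$.

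Outside an event of exponentially small probability, at least a quarter of the views have $f\ge0$ and at least a quarter have $f\le0$. The batch mean then satisfies $|\bar f|\le2\sqrt{\Sigma_T}$. In dimension one, the leverages are

$$
H_i=\frac1{2N}+\frac{(f_i-\bar f)^2}{2N\Sigma_T}.
$$

On $\mathcal B_x$, a leverage above $\delta_0$ therefore forces $|f_i|>2s$ for large $N$. With $A=\{|f|>2s\}$, (S8) gives, uniformly in $x$,

$$
\Pr(\mathcal B_x)\le NQ(A)\,q_N+o(\psi_N),\qquad
q_N=\Pr\Big\{\sum_{i=2}^N(f_i-f_i')^2<s^2\Big\}.
$$

Each function $\chi_\pm=\min(f_\pm/s,1)$ vanishes on a set of mass at least $1/2$, so $\operatorname{Var}\chi_\pm\ge\mathbb E\chi_\pm^2/2$. By (S2),

$$
\mathbb E\min\big[\{f(X)-f(X')\}^2/s^2,\,1\big]\ge c\,b_N(x)/N .
$$

The exponential Markov inequality gives $q_N\le Ce^{-cb_N(x)}$. Together with (S1), this yields

$$
\Pr(\mathcal B_x)/\psi_N\le Cb_N(x)\{1+b_N(x)\}e^{-cb_N(x)}+o(1).
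$$

The right side is uniformly bounded and tends to zero where $b(x)=\infty$.

At a continuity point with $b(x)=a<\infty$, (S14), monotonicity of $\delta\psi(\delta)$ and regular variation give $\limsup NQ(A)/\psi_N\le a^{1+\beta}$. A pair has one view in $A$ and the other in $\{|f|\le s\}$ with probability $\{2a+o(1)\}/N$. The event defining $q_N$ excludes such pairs, so $\limsup q_N\le e^{-2a}$.

Put $a(x)=b(x)$ where $b$ is finite, and $a(x)=0$ elsewhere. The reverse Fatou lemma applied to (S16) gives

$$
\limsup G_N(z_N)\le\theta\int_0^1a(x)^{1+\beta}e^{-2a(x)}\,dx. \tag{S17}
$$

Inequality (S15) holds with $a=a(x)$ for almost every $x$. Integrating it and adding (S17), we obtain

$$
\limsup V_N(z_N)\le\int_0^1F_\theta\{a(x)\}\,dx\le\max_{a\ge0}F_\theta(a). \tag{S18}
$$

This proves the formula for the optimal value.

### 4.3. Behavior of the optimizers

For $a>0$, the difference $F_\theta(a)-v^\star$ has the sign of $\theta a^{1+\beta}-(v^\star-v_0)(e^{2a}-1)$. Let $z_N$ be asymptotically optimal.

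If $\theta<\theta_c$, then $F_\theta(a)<v^\star$ for all $a>0$, and (S18) forces $a(x)=0$ almost everywhere. By (S17), $G_N(z_N)\to0$ along each extracted subsequence, and hence along the whole sequence. Then (S10) gives $\mathbb E\widehat L\to0$, and Lemma S5 gives recovery.

If $\theta>\theta_c$, then (S10) gives $\liminf G_N(z_N)\ge\max F_\theta-v^\star>0$. Choose $\eta$ so that $C\sqrt\eta\,\theta$ is smaller than this number. The empty encoder has $G_N=0$, so Lemma S6 shows that $\mathcal E_{\eta/N}(h;z_N)\to\|h\|_2^2$ for every $h\in L^2_0(P)$. ∎
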